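\documentclass[preprint,11pt,a4paper]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\biboptions{authoryear}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\dd}{\mathsf d}
\newcommand{\drv}{\mathsf g}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}

\begin{document}
\begin{frontmatter}
\title{Strong Convergence and Sharp Rates for Deep Pontryagin Adjoints with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Dupret and Cheridito (2026) approximate the Pontryagin adjoint of a controlled jump-diffusion by regressing backpropagated sensitivities on the state. They show that the exact regression converges weakly as the time step tends to zero. We prove that it converges strongly under the same hypotheses. For Lipschitz state derivatives and jumps with fourth moments, we obtain order $1/2$, uniformly over all sampled controls with a given linear growth bound. Neither ellipticity nor continuity of the feedback is needed. Both the order and the moment exponent four are optimal. We also prove strong error bounds for trained networks, including the Brownian and jump coefficients reconstructed from them. With one further regression term and a clipped loss, the statistical error is bounded independently of the number of time steps, and for Lipschitz feedbacks the trained adjoint converges without any assumed smoothness of the decoupling field.
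\end{abstract}
\end{frontmatter}

\section{Introduction}

The stochastic maximum principle \citep{peng,fos} expresses optimality through an adjoint process, which solves a backward stochastic differential equation (BSDE). When the control acts on the volatility or on the jumps, the optimality condition involves the martingale coefficients of this equation as well as its value. A numerical method must then approximate all three components. Since the control depends on them nonlinearly, weak approximation is not enough.

A number of learning methods obtain the adjoint from pathwise derivatives of the simulated reward. They include sample-wise backpropagation \citep{abcs,sun}, adjoint matching (see \citealp{dh}) and Pontryagin-guided policy optimization \citep{hjk}. For diffusions with twice differentiable coefficients on a compact patch, \citet{jhkl} identify the continuous-time limits of the first- and second-order sensitivities. The closest work to ours is the deep PMP method of \citet{dc}, which allows jumps and projects labels from backpropagation through time (BPTT) onto the state. Their Proposition~3.4 gives weak $L^2$ convergence of the projected adjoint, without a rate. They remark that strong convergence would need further grid-consistency assumptions, and that the result does not cover trained networks.

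The usual theory of BSDE schemes does not settle these points. Its rates rest on a driver that is Lipschitz in all variables and on time regularity of the martingale coefficients; see \citet{zhang04}, \citet{be} and the recent Proposition~5.5 of \citet{fg}. The adjoint driver contains products of state-dependent factors with unbounded adjoint variables. Moreover, a learned feedback changes with the grid and can destroy time regularity. Both obstacles are real, as Section~\ref{sec:ex} shows. Error analyses of learned BSDE solutions, such as \citet{gt} and \citet{gop}, concern other schemes.

In this paper, we strengthen the convergence theorem of \citet{dc} in four ways. First, all its weak limits are strong limits, with no additional hypothesis and without the Markov property (Theorem~\ref{th:strong}). Second, under Lipschitz and fourth-moment conditions on the model, the mean-square error is $O(\Delta t)$ (Theorem~\ref{th:rate}). If the control is held between grid points, this bound is uniform over all Borel feedbacks with a given linear growth. Third, the bound is optimal. In one smooth model it holds if and only if the jumps have a fourth moment, although two moments suffice for the forward scheme (Proposition~\ref{prop:sharp}). Finally, we pass from the exact projection to trained networks, both for the original loss (Proposition~\ref{prop:plain}) and for an augmented loss (Theorem~\ref{th:learn}).

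\section{Preliminaries}

Fix $T>0$. The filtration $(\mathcal F_t)$ is the augmented filtration of a $d$-dimensional Brownian motion $W$ and an independent Poisson random measure $\mathsf N$ on $[0,T]\times E$, where $E=\R^l\setminus\{0\}$. The compensator of $\mathsf N$ is $\lambda(t)\nu(dz)dt$, with a possibly infinite L\'evy measure $\nu$ and a continuous function $0<\lambda\le\bar\lambda$. We write $\widetilde{\mathsf N}$ for the compensated measure, $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|_k$ for the norm of $L^k(\nu)$.

It is convenient to treat the two martingale coefficients together. For $Z=(q,r)\in\R^{n\times d}\times L^2(\nu;\R^n)$, put $|Z|_t^2=|q|^2+\lambda(t)\|r\|_2^2$, with inner product $\langle\cdot,\cdot\rangle_t$. For a vector process $Y$ and a predictable pair $Z$, put
\begin{gather*}
\|Y\|^2=\E\int_0^T|Y_t|^2dt,\qquad \|Z\|^2=\E\int_0^T|Z_t|_t^2dt,\\
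I_s^t(Z)=\int_s^tq_u\,dW_u+\int_s^t\!\!\int_Er_u(z)\,\widetilde{\mathsf N}(du,dz).
\end{gather*}
Let $\mathcal S^2$ be the space of c\`adl\`ag adapted processes with $\E\sup_t|Y_t|^2<\infty$. Let $\mathcal A$ be the set of predictable controls $a$ with values in $A\subseteq\R^m$ and $\|a\|<\infty$.

For $\theta=(t,x,a)$, write $S(\theta)=(\sigma(t,x,a),\gamma(t,x,\cdot,a))$. With $\theta_t=(t,X_{t-},a_t)$, the state in $\R^n$ and the reward are
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^tb(\theta_s)ds+I_0^t(S(\theta)),\qquad J(a)=\E\Big[\int_0^Tf(\theta_t)dt+F(X_T)\Big].
\end{equation}
Our standing hypothesis is Assumption~2.1 of \citet{dc}.

\begin{Assumption}\label{A1}
The functions $b,\sigma,\gamma,f,F$ are measurable and $C^1$ in $x$, and
\begin{gather*}
|b(t,0,a)|+|\sigma(t,0,a)|+\|\gamma(t,0,\cdot,a)\|_2\le L(1+|a|),\\
|\nabla_xb|+|\nabla_x\sigma|+\|\nabla_x\gamma\|_2\le L,\qquad |f(t,0,a)|\le L(1+|a|^2),\\
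|\nabla_xf(t,x,a)|\le L(1+|x|+|a|),\qquad|\nabla F(x)|\le L(1+|x|).
\end{gather*}
\end{Assumption}

The Hamiltonian is $H(\theta,p,Z)=f(\theta)+b(\theta)\cdot p+\langle S(\theta),Z\rangle_t$. For any $s\in[0,T]$, define a vector $g_s(\theta,p,Z)$ by
\[
v\cdot g_s(\theta,p,Z)=v\cdot\nabla_xf(\theta)+p\cdot\nabla_xb(\theta)v+\langle\nabla_xS(\theta)v,Z\rangle_s,\qquad v\in\R^n.
\]
It is uniformly Lipschitz in $(p,Z)$, and equals $\nabla_xH$ when $s=t$. The adjoint equation is
\begin{equation}\label{eq:bsde}
p_t=\nabla F(X_T)+\int_t^T\drv_s\,ds-I_t^T(Z),\qquad \drv_s:=g_s(\theta_s,p_s,Z_s).
\end{equation}
For any $X\in\mathcal S^2$ and $a\in\mathcal A$, it has a unique square-integrable solution, and the standard a priori estimate \citep{bbp} gives
\begin{equation}\label{eq:apriori}
\E\sup_t|p_t|^2+\|Z\|^2+\|\drv\|^2\le C\big(1+\E\sup_t|X_t|^2+\|a\|^2\big).
\end{equation}
Unless stated otherwise, the positive constants $C$ and $h_0$ depend only on $L,T,\bar\lambda$. In particular, the dimensions enter only through $L$.

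For rates we need more regularity. Let $\Phi=(b,\sigma,\gamma,\nabla_xb,\nabla_x\sigma,\nabla_x\gamma,\nabla_xf)$. Its norm is the sum of the norms of its entries, with $\|\cdot\|_2+\|\cdot\|_4$ for $\gamma$ and $\|\cdot\|_2$ for $\nabla_x\gamma$.

\begin{Assumption}\label{A2}
\textup{(i)} The bounds on $\gamma$ and $\nabla_x\gamma$ in Assumption~\ref{A1} also hold for $\|\cdot\|_4$.

\textup{(ii)} The map $\nabla F$ is $L$-Lipschitz, and
\begin{equation}\label{eq:reg}
|\Phi(t',x',a)-\Phi(t,x,a)|\le L\big(|x'-x|+(1+|x|+|a|)|t'-t|^{1/2}\big).
\end{equation}
\end{Assumption}

\section{Methodology}

Let $h=\Delta t=T/N$ and $t_i=ih$. Abbreviate $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$, $\int_i=\int_{t_i}^{t_{i+1}}$ and $I_i=I_{t_i}^{t_{i+1}}$. Sums over $i$ run from $0$ to $N-1$. A grid sequence is identified with the process equal to its $i$th term on $(t_i,t_{i+1}]$.

Take square-integrable, $\mathcal F_{t_i}$-measurable actions $\bar a_i\in A$ and a deterministic initial state $\bar X_0$. The Euler scheme is
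\[
\bar X_{i+1}=\bar X_i+hb(\bar\theta_i)+I_i(S(\bar\theta_i)),\qquad\bar\theta_i=(t_i,\bar X_i,\bar a_i).
\]
With the action frozen, its one-step Jacobian is $G_iv=v+h\nabla_xb(\bar\theta_i)v+I_i(\nabla_xS(\bar\theta_i)v)$. The BPTT labels are
\begin{equation}\label{eq:label}
\widehat p_N=\nabla F(\bar X_N),\qquad\widehat p_i=h\nabla_xf(\bar\theta_i)+G_i^\top\widehat p_{i+1}.
\end{equation}
We have $\E_i|G_iv|^2\le(1+Ch)|v|^2$. Expanding \eqref{eq:label} and using Cauchy--Schwarz therefore shows that the labels are integrable, and that $\bar p_i:=\E_i\widehat p_i$ satisfies
\begin{equation}\label{eq:pbound}
|\bar p_i|^2\le C\,\E_i\Big[|\nabla F(\bar X_N)|^2+h\sum_{j=i}^{N-1}|\nabla_xf(\bar\theta_j)|^2\Big].
\end{equation}
For feedback actions $\bar a_j=\alpha(t_j,\bar X_j)$, the label $\widehat p_i$ is a function of $\bar X_i$ and later noise increments. In that case $\bar p_i=\E[\widehat p_i\mid\bar X_i]$ is the projected adjoint of \citet{dc}.

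Put $\widetilde p_i=\E_i\bar p_{i+1}$, and define $\widehat Z=(\widehat q,\widehat r)$ by the martingale representation $\bar p_{i+1}=\widetilde p_i+I_i(\widehat Z)$. Conditioning \eqref{eq:label} and applying It\^o's isometry gives
\begin{equation}\label{eq:disc}
\bar p_i=\widetilde p_i+\E_i\int_ig_t(\bar\theta_i,\widetilde p_i,\widehat Z_t)\,dt.
\end{equation}
Let $\Pi_h$ be the orthogonal projection onto pairs that are constant in time and $\mathcal F_{t_i}$-measurable on each $(t_i,t_{i+1}]$. Then $\bar Z:=\Pi_h\widehat Z$ is the pair of step averages $(\bar q,\bar r)$ in \citet{dc}. We measure the error by
\[
\mathcal E_h=\E\max_{0\le i\le N}|\bar p_i-p_{t_i}|^2+\|\bar p-p\|^2+\|\widehat Z-Z\|^2.
\]

\begin{Theorem}[Strong convergence]\label{th:strong}
Let Assumption~\ref{A1} hold. Suppose that $\nabla_xb,\nabla_x\sigma,\nabla_xf$ and the $L^2(\nu)$-valued map $\nabla_x\gamma$ are continuous in $(t,x,a)$. Let $X\in\mathcal S^2$ and $a\in\mathcal A$ be such that, as $h\to0$,
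\[
\|\bar X-X\|+\|\bar a-a\|+\E|\bar X_N-X_T|^2\to0.
\]
If $(p,Z)$ is the corresponding solution of \eqref{eq:bsde}, then $\mathcal E_h\to0$ and $\|\bar Z-Z\|\to0$.
\end{Theorem}

The proof is in Appendix~\ref{app:strong}. These are the hypotheses of Proposition~3.4 of \citet{dc}, with the Markov requirement removed. Thus no grid-consistency assumption is needed.

To obtain a rate, we must specify the continuous-time control. We allow two cases.
\begin{itemize}
\item[(H)] \emph{Held control.} The actions are adapted and satisfy $|\bar a_i|\le L(1+|\bar X_i|)$, and $a_t=\bar a_i$ on $(t_i,t_{i+1}]$.
\item[(F)] \emph{Continuously applied feedback.} We have $\bar a_i=\alpha(t_i,\bar X_i)$ and $a_t=\alpha(t,X_{t-})$, where $\alpha$ is Borel and $|\alpha(t,x)|\le L(1+|x|)$. The map $\Phi^\alpha(t,x)=\Phi(t,x,\alpha(t,x))$ satisfies
\[
|\Phi^\alpha(t',x')-\Phi^\alpha(t,x)|\le L\big(|x'-x|+(1+|x|)|t'-t|^{1/2}\big).
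\]
\end{itemize}
Case (H) includes bang-bang rules, path-dependent rules and networks with arbitrarily large Lipschitz constants. Case (F) holds, after enlarging $L$, if $\alpha$ is Lipschitz and $\Phi$ satisfies \eqref{eq:reg} and is Lipschitz in $a$.

\begin{Theorem}[Uniform rate]\label{th:rate}
Let Assumptions~\ref{A1} and~\ref{A2} hold. In case \textup{(H)} or \textup{(F)}, let $(X,p,Z)$ solve \eqref{eq:sde}--\eqref{eq:bsde}, and start the scheme at $\bar X_0=x$. Then, for $h\le h_0$,
\begin{equation}\label{eq:rate}
\mathcal E_h\le C(1+|x|^2)\big(|x-x_0|^2+(1+|x|^2)h\big).
\end{equation}
\end{Theorem}

We prove this in Appendix~\ref{app:rate}. The difficulty is the product of the Euler error with the adjoint variables. Jump increments have fourth moments of order $h$, rather than $h^2$, so separating the factors by H\"older's inequality loses half the rate. We use an energy inequality weighted by the Euler error instead.

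For $x=x_0$, orthogonality also gives $\|\bar Z-Z\|^2\le\|\Pi_hZ-Z\|^2+C(1+|x_0|^2)^2h$. Up to $O(h)$, the step averages are therefore the best adapted piecewise-constant approximation of $Z$.

\begin{Proposition}[Sharpness]\label{prop:sharp}
Let $T=\lambda=1$, and let $\nu$ be a symmetric probability measure on $\R\setminus\{0\}$ with finite variance. Consider the uncontrolled model in $\R^4$ with $x_0=0$, $f=0$ and
\[
b=(0,0,0,-\cos x_3)^\top,\quad\sigma=(1,0,0,0)^\top,\quad\gamma=(0,z,zx_1,0)^\top,\quad F=x_2x_4.
\]
There is an absolute constant $c>0$ such that, for even $N\ge8$ and every $Y$ measurable with respect to $\mathcal G=\sigma(\mathsf N,W_{t_0},\dots,W_{t_N})$,
\begin{equation}\label{eq:lower}
\E|Y-p_{1/2}|^2\ge c\int_{|z|\ge1}z^2(1\wedge hz^2)\,\nu(dz).
\end{equation}
\end{Proposition}

Appendix~\ref{app:sharp} contains the proof, and Section~\ref{ex:moment} draws the consequences.

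\section{Numerical method}\label{sec:method}

Throughout this section, Assumptions~\ref{A1} and~\ref{A2} hold, $\bar X_0=x_0$ and $h\le h_0$. We fix a feedback $\bar a_i=\alpha(t_i,\bar X_i)$ in case (H) or (F). Constants may also depend on $|x_0|$.

\medskip\noindent\textbf{Step 1: Learning the adjoint.}
For $K\ge1$, let $\mathcal C_K$ consist of the $C^1$ maps $\psi:[0,T]\times\R^n\to\R^n$ that are $K$-Lipschitz in $x$ and satisfy $|\psi(t,0)|\le K$. Following \citet{dc}, we reconstruct the whole adjoint from one such map:
\[
\bar\psi_i=\psi(t_i,\bar X_i),\qquad
Z_i^\psi=\Big(\nabla_x\psi(t_i,\bar X_i)\sigma(\bar\theta_i),\ \psi\big(t_i,\bar X_i+\gamma(\bar\theta_i)\big)-\bar\psi_i\Big).
\]
Its error is
\[
\Err_h(\psi)=\|\bar\psi-p\|^2+\|Z^\psi-Z\|^2.
\]
The excess risk of the original regression, over the times before $T$, is
\[
\mathcal R(\psi)=h\sum_i\big(\E|\bar\psi_i-\widehat p_i|^2-\E|\bar p_i-\widehat p_i|^2\big)=\|\bar\psi-\bar p\|^2.
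\]
It controls the reconstruction if the second derivatives are bounded.

\begin{Proposition}[Original loss]\label{prop:plain}
Let $\psi\in\mathcal C_K$ be $C^2$, with first and second derivatives in $(t,x)$ of operator norm at most $K$. Then
\[
\Err_h(\psi)\le C\Big(K^2h+K\sqrt{\mathcal R(\psi)}+\E|\psi(T,\bar X_N)-\nabla F(\bar X_N)|^2\Big).
\]
\end{Proposition}

This is proved in Appendix~\ref{app:plain}. Section~\ref{ex:loss} shows that neither the square root nor the bound on second derivatives can be removed. Both disappear if we also regress the labels on the noise increments, an idea used for BSDEs by \citet{glw}. Define the loss of one trajectory by
\[
\ell(\psi)=\sum_i\Big[h\big(|\bar\psi_i-\widehat p_i|^2-|\widehat p_i|^2\big)+|I_i(Z^\psi)-\widehat p_{i+1}|^2-|\widehat p_{i+1}|^2\Big].
\]
It uses the same labels and needs no further backward pass through the dynamics.

Let $\Psi\subset\mathcal C_K$ be finite. For networks with $D$ weights of $s$ bits each, $\log|\Psi|\le sD\log2$. The labels may have heavy tails, so we clip the losses, in the spirit of \citet{catoni}. Given $M$ independent trajectories, set
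\[
\widehat{\mathcal L}(\psi)=\frac1M\sum_{j=1}^M(-R)\vee\big(\ell^{(j)}(\psi)\wedge R\big),\qquad R=K^2\sqrt{\frac M{\log(2|\Psi|)}}.
\]

\begin{Theorem}[Trained adjoint]\label{th:learn}
Let $\widehat\psi\in\Psi$ satisfy $\widehat{\mathcal L}(\widehat\psi)\le\min_\Psi\widehat{\mathcal L}+\varepsilon$.

\textup{(i)} In both cases \textup{(H)} and \textup{(F)}, taking the expectation over the training,
\[
\E\Err_h(\widehat\psi)\le Ch+4\min_{\psi\in\Psi}\Err_h(\psi)+CK^2\sqrt{\frac{\log(2|\Psi|)}M}+2\varepsilon.
\]

\textup{(ii)} In case \textup{(F)}, let finite classes $\Psi_k\subset\mathcal C_{K_k}$ increase to the set of all $\tanh$ networks with one hidden layer and rational weights. If
\[
h_k\to0,\qquad\varepsilon_k\to0,\qquad K_k^4\log(2|\Psi_k|)/M_k\to0,
\]
then $\E\Err_{h_k}(\widehat\psi_k)\to0$.
\end{Theorem}

The proof is in Appendix~\ref{app:learn}. The four terms in (i) are the discretization, approximation, statistical and optimization errors. Part (ii) imposes no relation between the sample size and the time step. It also justifies the reconstruction $Z^\psi$ without the $C^{1,2}$ decoupling field assumed by \citet{dc}.

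\medskip\noindent\textbf{Step 2: Assessing the control.}
Deep PMP updates the feedback by reducing an empirical version of
\[
\mathcal L_{\rm stat}=\frac1N\sum_i\E|\nabla_aH(\bar\theta_i,\bar\psi_i,Z_i^\psi)|^2.
\]
For concave problems, the strong estimates turn this loss into a bound on the optimality gap.

\begin{Corollary}\label{cor:gap}
Consider case \textup{(H)} with $A=\R^m$ and $|\lambda(t)-\lambda(s)|\le L|t-s|^{1/2}$. Let $b,S,f$ be $C^1$ in $(x,a)$, with $|\nabla_ab|+|\nabla_a\sigma|+\|\nabla_a\gamma\|_2\le L$. Let their $a$-derivatives satisfy \eqref{eq:reg}, using $\|\cdot\|_2$ for $\nabla_a\gamma$. Suppose that $F$ is concave and that, for some $c_0>0$, the map $(x,a)\mapsto H(t,x,a,p_t,Z_t)+c_0|a|^2/2$ is concave $dt\otimes d\mathbb P$-a.e. Then, for every $\psi\in\mathcal C_K$,
\[
\sup_{a'\in\mathcal A}J(a')-J(\bar a)\le\frac C{c_0}\big(\mathcal L_{\rm stat}+\Err_h(\psi)+K^2h\big).
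\]
\end{Corollary}

Appendix~\ref{app:gap} gives the proof. The supremum is over all continuous-time controls, and no regularity of an optimal control is required.

\medskip\noindent\textbf{Remark 1.}
We do not prove that gradient descent reaches a given tolerance $\varepsilon$, or that the alternation of Steps~1 and~2 converges. As in the theoretical part of \citet{dc}, jump integrals are taken to be exact.

\section{Examples}\label{sec:ex}

\subsection{Four moments are necessary}\label{ex:moment}
In the model of Proposition~\ref{prop:sharp}, the forward scheme has mean-square error $O(h)$ for every $\nu$, and Theorem~\ref{th:strong} applies. Take $Y=\bar p_{N/2}$ in \eqref{eq:lower}. Dividing by $h$ and using monotone convergence, together with Theorem~\ref{th:rate} for the converse, gives
\[
\mathcal E_h=O(h)\quad\Longleftrightarrow\quad\int z^4\,\nu(dz)<\infty.
\]
For $\nu=(\delta_1+\delta_{-1})/2$, the lower bound is $ch$. Hence no method using the same noise data can improve the order. Finally, the lower bound dominates $c\int_{z^2\ge1/h}z^2\nu(dz)$, which can decay arbitrarily slowly. Theorem~\ref{th:strong} therefore admits no rate, even for smooth coefficients.

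\subsection{A feedback that destroys time regularity}
Take $dX_t=a_t^1dW_t$, $x_0=0$, $f=xa^2$, $F=0$ and $A=[-1,1]^2$, where superscripts denote coordinates. Let $m_h$ be the median of $|W_h|$, and use the held feedback
\[
\alpha(t,x)=\big(\mathbf1_{t=0},\ \mathbf1_{t>0}\operatorname{sign}(|x|-m_h)\big).
\]
Then $\bar p_i=(T-t_i)\operatorname{sign}(|W_h|-m_h)$ for $i\ge1$. The coefficient $q=\widehat q$ is supported on $(0,h]$ and has norm $T-h$, whereas $\Pi_hZ=0$ by symmetry. Thus $\|Z-\Pi_hZ\|=T-h$. An estimate containing this time-regularity modulus cannot yield Theorem~\ref{th:rate}.

\subsection{Limits of the original loss}\label{ex:loss}
Take a scalar state $X=W$ and $f=F=0$, so that the adjoint vanishes. For $0<\epsilon\le1$, let $\psi=\epsilon^k(T-t)\sin(x/\epsilon)$. Since $\E\cos^2(W_t/\epsilon)\ge1/2$,
\[
\mathcal R(\psi)\le T^3\epsilon^{2k},\qquad\Err_h(\psi)\ge T^3\epsilon^{2k-2}/6.
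\]
For $k=1$, the first derivatives stay bounded and the risk tends to zero with $\epsilon$, but the error does not. For $k=2$, the second derivatives stay bounded too. Letting $h\to0$ shows that the square root in Proposition~\ref{prop:plain} is optimal.

\section{Conclusion}
The projected BPTT adjoint converges strongly under the hypotheses previously used for weak convergence. With Lipschitz state derivatives and four jump moments, it has optimal order $1/2$, however irregular the held control is. This estimate carries over to trained networks, and the augmented loss has a statistical error bound that is independent of the grid. Convergence of the outer policy iteration and quantitative network approximation bounds are left open here.

\section{Appendix}

We use Kunita's inequality in the following form; see \citet[Theorem~4.4.23]{app}. If $Y_t=\int_s^t\beta_u\,du+I_s^t(q,r)$ and $k\in\{2,4\}$, then
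\begin{equation}\label{eq:kunita}
\E[|Y_t|^k\mid\mathcal F_s]\le C\,\E\Big[\int_s^t\big(|\beta_u|+|q_u|+\|r_u\|_2+\|r_u\|_k\big)^kdu\Bigm|\mathcal F_s\Big].
\end{equation}
We call $\beta,q,r$ the coefficients of $Y$. The constant does not depend on the dimension. For $k=4$, this follows from It\^o's formula, the bound $|x+y|^4-|x|^4-4|x|^2x\cdot y\le8|x|^2|y|^2+3|y|^4$, Young's inequality and Gronwall's lemma.

\subsection{Proof of Theorem~\ref{th:strong}}\label{app:strong}

We start from the classical energy method for BSDE schemes \citep{zhang04,be}; see also \citet{bdm} for qualitative stability. Because the driver is affine, \eqref{eq:disc} can be written with $\widehat Z$ itself, and no time regularity of $Z$ enters.

\begin{Lemma}\label{lem:stab}
Let Assumption~\ref{A1} hold. Let $(p',Z')$ be either $(p,Z)$ or $(\widetilde p,\widehat Z)$, and set
\[
\rho_i=\E_i\int_i|g_t(\bar\theta_i,p'_t,Z'_t)-g_t(\theta_t,p'_t,Z'_t)|\,dt.
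\]
For $h\le h_0$, we have $\mathcal E_h\le C\mathcal B$, where
\[
\mathcal B=\E|\bar p_N-p_T|^2+h^{-1}\sum_i\E\rho_i^2+h\big(\|\drv\|^2+\|Z\|^2\big).
\]
\end{Lemma}

\begin{proof}
Put $y_i=\bar p_i-p_{t_i}$, $\eta_i=y_i-\E_iy_{i+1}$ and
\[
\mu_i=\E|\E_iy_{i+1}|^2,\qquad\zeta_i=\E\int_i|\widehat Z_t-Z_t|_t^2dt,\qquad\kappa_i=\E\int_i\big(|\drv_t|^2+|Z_t|_t^2\big)dt.
\]
The identity $y_{i+1}-\E_iy_{i+1}=I_i(\widehat Z-Z)+\int_i\drv_tdt-\E_i\int_i\drv_tdt$ implies
\begin{equation}\label{eq:var}
\mu_i+\tfrac12\zeta_i\le\E|y_{i+1}|^2+h\kappa_i.
\end{equation}
For either choice of $(p',Z')$, equations \eqref{eq:bsde} and \eqref{eq:disc} give
\[
|\eta_i|\le\rho_i+C\,\E_i\int_i\big(|\widetilde p_i-p_t|+|\widehat Z_t-Z_t|_t\big)dt.
\]
On the $i$th step, $\E|p_t-p_{t_i}|^2\le C\kappa_i$ and
\[
\widetilde p_i-p_t=\E_iy_{i+1}+\E_i[p_{t_{i+1}}-p_{t_i}]+(p_{t_i}-p_t).
\]
Consequently,
\begin{equation}\label{eq:eta}
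\E|\eta_i|^2\le C_1\big(\E\rho_i^2+h^2\mu_i+h^2\kappa_i+h\zeta_i\big).
\end{equation}
Let $\beta=8C_1$ and $h\le1/\beta$. Young's inequality gives $\E|y_i|^2\le(1+\beta h)\mu_i+2(\beta h)^{-1}\E|\eta_i|^2$. Inserting \eqref{eq:eta} and then \eqref{eq:var}, we obtain
\[
\E|y_i|^2+\tfrac14\zeta_i\le(1+Ch)\E|y_{i+1}|^2+Ch\kappa_i+h^{-1}\E\rho_i^2.
\]
The discrete Gronwall lemma yields $\max_i\E|y_i|^2+\sum_i\zeta_i\le C\mathcal B$. By \eqref{eq:eta}, also $h^{-1}\sum_i\E|\eta_i|^2\le C\mathcal B$. Since $|y_i|\le\E_i[|y_N|+\sum_j|\eta_j|]$, Doob's inequality gives $\E\max_i|y_i|^2\le C\mathcal B$. Finally, $\|\bar p-p\|^2\le2T\max_i\E|y_i|^2+Ch\sum_i\kappa_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strong}]
Choose $(p',Z')=(p,Z)$ in Lemma~\ref{lem:stab}. By Jensen's inequality,
\[
h^{-1}\sum_i\E\rho_i^2\le\|g(\bar\theta,p,Z)-\drv\|^2.
\]
We have $\bar\theta\to\theta$ in $dt\otimes d\mathbb P$-measure, so continuity gives $g(\bar\theta,p,Z)\to\drv$ in measure. Moreover,
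\[
|g_t(\bar\theta_t,p_t,Z_t)|^2\le C\big(1+|\bar X_t|^2+|\bar a_t|^2+|p_t|^2+|Z_t|_t^2\big).
\]
The right side is uniformly integrable, because $\bar X$ and $\bar a$ converge in $L^2$. By Vitali's theorem, $\|g(\bar\theta,p,Z)-\drv\|\to0$. The same argument gives $\nabla F(\bar X_N)\to\nabla F(X_T)$ in $L^2$. Hence $\mathcal E_h\to0$.

Next, $\Pi_hZ\to Z$. This is clear for integrands $\xi\mathbf1_{(s,t]}$ with $\xi$ square-integrable and $\mathcal F_s$-measurable, and these span a dense subspace. Therefore $\|\bar Z-Z\|\le\|\widehat Z-Z\|+\|\Pi_hZ-Z\|\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rate}}\label{app:rate}

\begin{proof}
By \eqref{eq:kunita} and Gronwall's lemma, $X$ and $\bar X$ have finite fourth moments. Set
\[
e_i=X_{t_i}-\bar X_i,\qquad w_i=1+|\bar X_i|^2,\qquad u_i=(e_i,\sqrt h,\sqrt h\,\bar X_i).
\]
Thus $|u_i|^2=|e_i|^2+hw_i$, and the claim is $\mathcal E_h\le C|u_0|^2w_0$. On $(t_i,t_{i+1}]$, put $\dd_t=|X_{t-}-\bar X_i|+\sqrt{hw_i}$. In both cases (H) and (F),
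\begin{equation}\label{eq:dist}
|\Phi(\theta_t)-\Phi(\bar\theta_i)|\le C\dd_t.
\end{equation}

\noindent\textbf{Step 1: One-step estimates.}
Define
\[
U_t=(t-t_i)b(\bar\theta_i)+I_{t_i}^t(S(\bar\theta_i)),\qquad V_t=X_t-X_{t_i}-U_t.
\]
The coefficients of $U$ are bounded by $C\sqrt{w_i}$ and those of $V$ by $C\dd_t$. For the jump coefficients, these bounds hold in both $L^2(\nu)$ and $L^4(\nu)$. Since $X_t-\bar X_i=e_i+U_t+V_t$, \eqref{eq:kunita} and Gronwall's lemma give, for $k=2,4$,
\begin{equation}\label{eq:local}
\E_i|U_t|^k\le Chw_i^{k/2},\qquad\E_i\dd_t^k\le C\big(|e_i|^k+hw_i^{k/2}\big),\qquad\E_i|V_t|^2\le Ch|u_i|^2.
\end{equation}
In particular, Cauchy--Schwarz gives
\[
\E_i[\dd_t^2|U_t|^2]\le C(|e_i|^2+\sqrt h\,w_i)\sqrt h\,w_i\le C|u_i|^2w_i.
\]
By the product rule, the coefficients of the matrix process $VU^\top$ are bounded by
\[
C\big(\dd_t|U_{t-}|+\sqrt{w_i}\,|V_{t-}|+\sqrt{w_i}\,\dd_t\big),
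\]
with its jump coefficient measured in $L^2(\nu)$. Here the product of the jump coefficients of $U$ and $V$ is estimated by their $L^4(\nu)$ norms. Applying \eqref{eq:kunita} with $k=2$ yields
\[
\E_i[|V_t|^2|U_t|^2]\le Ch|u_i|^2w_i.
\]
Now $\Delta u_i:=u_{i+1}-u_i=(V_{t_{i+1}},0,\sqrt h\,U_{t_{i+1}})$ and $w_{i+1}\le2w_i+2|U_{t_{i+1}}|^2$. Only the drifts contribute to $\E_i\Delta u_i$. The preceding bounds therefore imply
\begin{equation}\label{eq:u}
|\E_i\Delta u_i|\le Ch|u_i|,\qquad\E_i\big[|\Delta u_i|^2(w_i+w_{i+1})\big]\le Ch|u_i|^2w_i.
\end{equation}
We also have $\E_iw_{i+1}\le(1+Ch)w_i$. Hence \eqref{eq:pbound} gives $|\bar p_i|+|\widetilde p_i|\le C\sqrt{w_i}$.

\medskip\noindent\textbf{Step 2: Weighted Euler error.}
Let $\chi$ be an $\mathcal F_{t_{i+1}}$-measurable vector with $|\chi|\le C\sqrt{w_{i+1}}$. Write $\widetilde\chi=\E_i\chi$ and $s^2=\E_i|\chi-\widetilde\chi|^2$, and note that $|\widetilde\chi|\le C\sqrt{w_i}$. Expand
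\begin{align*}
(|u_{i+1}|^2-|u_i|^2)|\chi|^2={}&|\Delta u_i|^2|\chi|^2+2(u_i\cdot\Delta u_i)|\widetilde\chi|^2\\
&+2(u_i\cdot\Delta u_i)\,(\chi+\widetilde\chi)\cdot(\chi-\widetilde\chi).
\end{align*}
Using \eqref{eq:u} for each term, with Cauchy--Schwarz in the last one, we get
\begin{equation}\label{eq:key}
\big|\E_i[(|u_{i+1}|^2-|u_i|^2)|\chi|^2]\big|\le C|u_i|^2\big(hw_i+s\sqrt{hw_i}\big).
\end{equation}
First take $\chi=(1,\bar X_{i+1})$, for which $s^2\le Chw_i$. Then $\E_i[|u_{i+1}|^2w_{i+1}]\le(1+Ch)|u_i|^2w_i$, and so
\begin{equation}\label{eq:weighted}
\max_{i\le N}\E[|u_i|^2w_i]\le C|u_0|^2w_0.
\end{equation}

\noindent\textbf{Step 3: Weighted energy of the adjoint.}
Put $s_i^2=\E_i|\bar p_{i+1}-\widetilde p_i|^2=\E_i\int_i|\widehat Z_t|_t^2dt$. By \eqref{eq:disc}, $|\bar p_i-\widetilde p_i|\le C(h\sqrt{w_i}+\sqrt h\,s_i)$. It follows that
\[
\E_i|\bar p_{i+1}|^2=|\widetilde p_i|^2+s_i^2\ge|\bar p_i|^2+s_i^2-C\big(hw_i+s_i\sqrt{hw_i}\big).
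\]
Multiply by $|u_i|^2$, apply \eqref{eq:key} with $\chi=\bar p_{i+1}$, and use Young's inequality. This gives
\[
\tfrac12|u_i|^2s_i^2\le\E_i[|u_{i+1}|^2|\bar p_{i+1}|^2]-|u_i|^2|\bar p_i|^2+Ch|u_i|^2w_i.
\]
After taking expectations, the first two terms on the right telescope. By \eqref{eq:weighted},
\begin{equation}\label{eq:energy}
\sum_i\E[|u_i|^2s_i^2]\le C|u_0|^2w_0.
\end{equation}

\noindent\textbf{Step 4: Conclusion.}
Use Lemma~\ref{lem:stab} with $(p',Z')=(\widetilde p,\widehat Z)$. By \eqref{eq:dist}, \eqref{eq:local} and Cauchy--Schwarz,
\[
\rho_i^2\le C\Big(\E_i\int_i\dd_t\big(\sqrt{w_i}+|\widehat Z_t|_t\big)dt\Big)^2\le Ch|u_i|^2(hw_i+s_i^2).
\]
Thus $h^{-1}\sum_i\E\rho_i^2\le C|u_0|^2w_0$, by \eqref{eq:weighted} and \eqref{eq:energy}. The terminal term in $\mathcal B$ is at most $L^2\E|e_N|^2$. By \eqref{eq:apriori}, the last term is at most $Ch(1+|x|^2+|x_0|^2)$. Both are bounded by $C|u_0|^2w_0$.
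\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
We bound a conditional variance from below, as in \citet{cc}. Superscripts on $X$ and $p$ denote coordinates. Equation \eqref{eq:bsde} gives $p^4=X^2$ and
\[
p_t^3=\E\Big[\int_t^1X_s^2\sin X_s^3\,ds\Bigm|\mathcal F_t\Big].
\]
Given $\mathcal F_{1/2}$, the later increments of $(X^2,X^3)$ have a symmetric law that depends only on $W_{1/2}$. The addition formula for the sine therefore gives
\[
p^3_{1/2}=\mathsf A\,X^2_{1/2}\sin X^3_{1/2}+\mathsf B\cos X^3_{1/2},
\]
where $\mathsf A,\mathsf B$ are functions of $W_{1/2}$. With probability $e^{-1/2}$ there is no jump after time $1/2$, so
\[
\mathsf A=\int_{1/2}^1\E[\cos(X_s^3-X^3_{1/2})\mid\mathcal F_{1/2}]\,ds\ge\tfrac12(2e^{-1/2}-1)>\tfrac1{10}.
\]

Consider the following event in $\sigma(\mathsf N)$. There is exactly one atom $(\tau,z)$ up to time $1/2$; its mark satisfies $|z|\ge1$; and $\tau$ lies in $[1/8,3/8]$ and in the middle half of its grid interval. The allowed times have Lebesgue measure at least $1/16$. On this event, $(\tau,z)$ has distribution $e^{-1/2}d\tau\,\nu(dz)$, and
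\[
p^3_{1/2}=\varrho\sin(zW_\tau+\phi),\qquad\varrho\ge|z|/10,
\]
where $\varrho,\phi$ are functions of $(z,W_{1/2})$.

Given $\mathcal G$, the argument of the sine is Gaussian, with variance $s\ge3hz^2/16$ and mean $\mu=z\E[W_\tau\mid\mathcal G]+\phi$. The conditional variance of the sine is
\[
\tfrac12(1-e^{-s})(1+e^{-s}\cos2\mu)\ge\tfrac12(1-e^{-s})\cos^2\mu.
\]
Given only $\mathsf N$ and $W_{1/2}$, the variable $\mu$ is Gaussian with variance at least $z^2(3/32-h/4)\ge1/16$. The conditional mean of $\cos^2\mu$ is therefore at least $(1-e^{-1/8})/2$. Integrating over the event bounds $\E\operatorname{Var}(p^3_{1/2}\mid\mathcal G)$ below by the right side of \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:plain}}\label{app:plain}

\begin{proof}
We use the notation of Appendix~\ref{app:rate} and an interpolation argument of Landau--Kolmogorov type. It\^o's formula for $\psi(t,\bar X_i+U_t)$ gives
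\[
\bar\psi_{i+1}-\bar\psi_i=\int_i\beta_t\,dt+I_i(\check Z),
\]
where the derivative bounds imply
\[
|\beta_t|\le CKw_i,\qquad|\check Z_t-Z_i^\psi|_t\le CK\sqrt{w_i}\,(h+|U_{t-}|).
\]
Hence $\|\check Z-Z^\psi\|^2\le CK^2h$. Put $y_i=\bar\psi_i-\bar p_i$ and $\eta_i=y_i-\E_iy_{i+1}$. The difference $y_{i+1}-\E_iy_{i+1}$ is $I_i(\check Z-\widehat Z)$ plus the centred drift integral. Therefore
\begin{align*}
\|\check Z-\widehat Z\|^2&\le CK^2h+2\sum_i\big(\E|y_{i+1}|^2-\E|\E_iy_{i+1}|^2\big)\\
&\le CK^2h+2\E|y_N|^2+4\sum_i\E[|y_i||\eta_i|].
\end{align*}
We have $|\eta_i|\le C(Khw_i+\sqrt h\,s_i)$ and $\sum_i\E s_i^2=\|\widehat Z\|^2\le C$. Thus $h^{-1}\sum_i\E|\eta_i|^2\le CK^2$, and the last sum above is at most $CK\sqrt{\mathcal R(\psi)}$. Also $\mathcal R(\psi)\le CK^2$, so $\mathcal R(\psi)\le CK\sqrt{\mathcal R(\psi)}$. Theorem~\ref{th:rate} and the triangle inequality finish the proof.
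\end{proof}

\subsection{Proof of Theorem~\ref{th:learn}}\label{app:learn}

\begin{proof}[Proof of \textup{(i)}]
\textbf{Step 1: Mean of the loss.}
By \eqref{eq:kunita}, the states and the products of the Jacobians $G_i$ are in $L^4$. Hence the labels are in $L^2$. The tower property and It\^o's isometry give
\[
\E[\bar\psi_i\cdot\widehat p_i]=\E[\bar\psi_i\cdot\bar p_i],\qquad\E[I_i(Z^\psi)\cdot\widehat p_{i+1}]=\E\int_i\langle Z_i^\psi,\widehat Z_t\rangle_t\,dt.
\]
Thus $\E\ell(\psi)=\mathcal D(\psi)-\mathcal D(0)$, where $\mathcal D(\psi)=\|\bar\psi-\bar p\|^2+\|Z^\psi-\widehat Z\|^2$. By Theorem~\ref{th:rate},
\begin{equation}\label{eq:equiv}
\Err_h\le2\mathcal D+Ch,\qquad\mathcal D\le2\Err_h+Ch.
\end{equation}

\noindent\textbf{Step 2: A second moment independent of the grid.}
The labels anticipate the noise, so $\sum_iI_i(Z^\psi)\cdot\widehat p_{i+1}$ is not a martingale sum. We rewrite it by the usual duality between tangent and adjoint recursions. Let
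\[
\xi_0=0,\qquad\xi_{i+1}=G_i(\xi_i+h\bar\psi_i)+I_i(Z^\psi).
\]
Summing the increments of $\xi_i\cdot\widehat p_i$ and using \eqref{eq:label} gives the pathwise identity
\begin{equation}\label{eq:dual}
\sum_i\big(h\bar\psi_i\cdot\widehat p_i+I_i(Z^\psi)\cdot\widehat p_{i+1}\big)=\xi_N\cdot\nabla F(\bar X_N)+h\sum_i(\xi_i+h\bar\psi_i)\cdot\nabla_xf(\bar\theta_i).
\end{equation}
The $\xi_i$ are the grid values of a process whose coefficients on step $i$ are bounded by $C(|\xi_i|+K\sqrt{w_i})$, in all norms appearing in \eqref{eq:kunita}. Gronwall's lemma gives $\E|\xi_i|^4\le CK^4$. So the right side of \eqref{eq:dual} has $L^2$ norm at most $CK^2$.

The same bound holds for $h\sum_i|\bar\psi_i|^2$ and $\sum_i\E_i|I_i(Z^\psi)|^2$, since both are at most $CK^2h\sum_iw_i$. The remaining part of $\ell(\psi)$ is the martingale sum $\sum_i(|I_i(Z^\psi)|^2-\E_i|I_i(Z^\psi)|^2)$. Its variance is at most $\sum_i\E|I_i(Z^\psi)|^4\le CK^4$. Altogether,
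\[
\E\ell(\psi)^2\le\mathcal V:=CK^4.
\]

\noindent\textbf{Step 3: Concentration.}
Clipping changes the mean by at most $\mathcal V/R$. Independence and the inequality $e^y\le1+y+y^2$ for $|y|\le1$ give
\[
\E\exp\Big(\pm\frac MR\big(\widehat{\mathcal L}(\psi)-\E\ell(\psi)\big)\Big)\le\exp(2M\mathcal V/R^2).
\]
Summing over $\Psi$ and both signs, and applying Jensen's inequality, we find
\[
\E\max_\Psi|\widehat{\mathcal L}-\E\ell|\le\frac RM\log(2|\Psi|)+\frac{2\mathcal V}R\le CK^2\sqrt{\frac{\log(2|\Psi|)}M}.
\]
Since $\mathcal D(\widehat\psi)\le\min_\Psi\mathcal D+2\max_\Psi|\widehat{\mathcal L}-\E\ell|+\varepsilon$, the claim follows from \eqref{eq:equiv}.
\end{proof}

Every fixed network with rational weights belongs to $\Psi_k$ for large $k$. Part (ii) therefore follows from part (i) and the next lemma. Its second step uses the Cameron--Martin shift that underlies the Bismut--Elworthy--Li formula \citep{el} and quasiderivatives \citep{krylov}. Related identifications of $q$ for degenerate diffusions appear in \citet{ft} and \citet{zhang05}.

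\begin{Lemma}
In case \textup{(F)}, $\inf_\psi\lim_{h\to0}\Err_h(\psi)=0$, where $\psi$ ranges over $\tanh$ networks with one hidden layer and rational weights.
\end{Lemma}

\begin{proof}
For a $C^1$ map $\psi$ that is bounded together with its derivatives, define
\[
Z_t^{\psi,0}=\big(\nabla_x\psi(t,X_{t-})\sigma(\theta_t),\ \psi(t,X_{t-}+\gamma(\theta_t))-\psi(t,X_{t-})\big)
\]
and $\Err_0(\psi)=\|\psi(\cdot,X)-p\|^2+\|Z^{\psi,0}-Z\|^2$. By dominated convergence, $Z_t^{\psi,0}$ is a continuous function of $(t,X_{t-})$ with values in $\R^{n\times d}\times L^2(\nu)$, and it has linear growth. Also $\|\bar X-X\|\to0$, by \eqref{eq:local} and \eqref{eq:weighted}. Vitali's theorem gives $\Err_h(\psi)\to\Err_0(\psi)$. It remains to make $\Err_0$ small.

\medskip\noindent\textbf{Step 1: The decoupling field.}
Use the superscript $t,x$ for the closed-loop system started at $(t,x)$. Let $\xi$ solve the state equation linearized with frozen actions, starting from $\xi_s=v$. The product rule gives
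\[
v\cdot p_s=\E\Big[\nabla F(X_T)\cdot\xi_T+\int_s^T\nabla_xf(\theta_u)\cdot\xi_u\,du\Bigm|\mathcal F_s\Big].
\]
By the Markov property of $(X,\xi)$, the function $P(t,x)=p_t^{t,x}$ is deterministic, and $p_s^{t,x}=P(s,X_s^{t,x})$. In particular, $|P(t,x)|\le C(1+|x|)$ and
\begin{equation}\label{eq:flow}
P(t,x)=\E P(s,X_s^{t,x})+\E\int_t^s\drv_u^{t,x}du.
\end{equation}
Apply Theorem~\ref{th:rate} on $[t,T]$, comparing the scheme started at $x$ with the continuous systems started at $x$ and at $x'$. Letting $h\to0$ gives, with norms on $[t,T]$,
\begin{equation}\label{eq:lip}
|P(t,x')-P(t,x)|+\|p^{t,x'}-p^{t,x}\|+\|Z^{t,x'}-Z^{t,x}\|\le C(1+|x|)|x'-x|.
\end{equation}
Together with \eqref{eq:flow}, this yields $|P(s,x)-P(t,x)|\le C(1+|x|)^2|s-t|^{1/2}$. Thus $P$ is continuous, and the c\`adl\`ag processes $p$ and $P(\cdot,X)$ are indistinguishable. Comparing their jumps at the atoms of $\mathsf N$ and taking compensators, we obtain
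\begin{equation}\label{eq:r}
r_t=P(t,X_{t-}+\gamma(\theta_t))-P(t,X_{t-})\qquad dt\otimes d\mathbb P\otimes\nu\text{-a.e.}
\end{equation}

\noindent\textbf{Step 2: The Brownian coefficient.}
Here $c$ may depend on the dimensions and, in a locally bounded way, on $x$. For $t+\delta\le T$, put $B=W_{t+\delta}-W_t$ and
\[
Q_\delta(t,x)=\delta^{-1}\E\big[P(t+\delta,X^{t,x}_{t+\delta})B^\top\big].
\]
This is continuous in $(t,x)$, since $X^{t,x}_{t+\delta}$ and $B$ are continuous in $L^2$. We claim that, wherever $P(t,\cdot)$ is differentiable,
\begin{equation}\label{eq:Q}
|\nabla_xP(t,x)\sigma^\alpha(t,x)-Q_\delta(t,x)|\le c\sqrt\delta.
\end{equation}

Let $\sigma_0=\sigma^\alpha(t,x)$, take $v\in\R^d$ with $|v|\le\delta$, and put $x'=x+\sigma_0v$. Let $Y$ solve the closed-loop equation from $(t,x)$ with $W_s$ replaced by $W_s+(s-t)v/\delta$. On $[t,t+\delta]$, we have $\E|Y_s-x|^2\le c\delta$. Consider
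\[
D_s=X_s^{t,x'}-Y_s-\big(1-(s-t)/\delta\big)\sigma_0v,\qquad D_t=0.
\]
Its coefficients are bounded by $C|D_{s-}|+c|v|$, apart from the extra drift $(\sigma_0-\sigma^\alpha(s,Y_s))v/\delta$. The time integral of this drift has $L^2$ norm at most $c\sqrt\delta|v|$. Gronwall's lemma gives
\[
\E|X^{t,x'}_{t+\delta}-Y_{t+\delta}|^2=\E|D_{t+\delta}|^2\le c\delta|v|^2.
\]
Moreover, for almost every $s$,
\begin{align*}
|\drv_s^{t,x'}-\drv_s^{t,x}|\le{}&C\big(|p_s^{t,x'}-p_s^{t,x}|+|Z_s^{t,x'}-Z_s^{t,x}|_s\big)\\
&+C|X_s^{t,x'}-X_s^{t,x}|\big(1+|p_s^{t,x}|+|Z_s^{t,x}|_s\big).
\end{align*}
By \eqref{eq:lip} and Cauchy--Schwarz, the expected integral of this difference over $[t,t+\delta]$ is at most $c\sqrt\delta|v|$. Now use \eqref{eq:flow} at $x$ and $x'$, replace $X^{t,x'}_{t+\delta}$ by $Y_{t+\delta}$ using \eqref{eq:lip}, and apply the Cameron--Martin formula. We obtain
\[
\Big|P(t,x')-P(t,x)-\E\Big[P(t+\delta,X^{t,x}_{t+\delta})\big(e^{v\cdot B/\delta-|v|^2/(2\delta)}-1\big)\Big]\Big|\le c\sqrt\delta|v|.
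\]
Dividing by $|v|$ and letting $v\to0$ along rays proves \eqref{eq:Q}.

On the other hand, \eqref{eq:bsde} gives
\[
Q_\delta(t,X_t)=\frac1\delta\E\Big[\int_t^{t+\delta}q_s\,ds-\Big(\int_t^{t+\delta}\drv_s\,ds\Big)B^\top\Bigm|\mathcal F_t\Big].
\]
The first term tends to $q_t$ in $L^2(\mathbb P)$ for almost every $t$, by Lebesgue differentiation. The second has squared $L^2$ norm at most $d\,\E\int_t^{t+\delta}|\drv_s|^2ds$. Thus $Q_\delta(t,X_t)\to q_t$ almost everywhere along some sequence $\delta\to0$.

\medskip\noindent\textbf{Step 3: Smooth approximation.}
Extend $P$ constantly in time outside $[0,T]$, and let $P_\epsilon$ be its space-time mollification at scale $\epsilon\le1$. Put $\psi_\epsilon=\chi(\epsilon x)P_\epsilon$, where $\chi$ is a smooth compactly supported cutoff equal to one near zero. Then $\psi_\epsilon\to P$ pointwise, and
\[
|\psi_\epsilon(t,x)|\le C(1+|x|),\qquad|\psi_\epsilon(t,x')-\psi_\epsilon(t,x)|\le C(1+|x|)|x'-x|.
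\]
By Rademacher's theorem, \eqref{eq:Q} holds almost everywhere. Since $\nabla_xP$ is locally bounded and $\sigma^\alpha,Q_\delta$ are continuous, mollifying \eqref{eq:Q} gives, for all $0<t<T-\delta$ and all $x$,
\[
\limsup_{\epsilon\to0}|\nabla_x\psi_\epsilon(t,x)\sigma^\alpha(t,x)-Q_\delta(t,x)|\le c\sqrt\delta.
\]
Step~2 now shows that the Brownian component of $Z^{\psi_\epsilon,0}$ tends to $q$ almost everywhere. By \eqref{eq:r}, its jump component tends to $r$. They are dominated by $C(1+|X_{t-}|)|\sigma(\theta_t)|$ and $C(1+|X_{t-}|)|\gamma(\theta_t)|$, which are square-integrable because $X$ has fourth moments. Hence $\Err_0(\psi_\epsilon)\to0$.

\medskip\noindent\textbf{Step 4: Networks.}
Define a finite measure $\mu$ on $\R^{1+n}$ by
\begin{align*}
\int\varphi\,d\mu=\E\int_0^T\Big[&(1+|\sigma(\theta_t)|^2)\varphi(t,X_{t-})\\
&+\lambda(t)\int_E\int_0^1|\gamma(\theta_t)|^2\varphi(t,X_{t-}+s\gamma(\theta_t))\,ds\,d\nu\Big]dt.
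\end{align*}
The fundamental theorem of calculus gives
\[
\|\psi(\cdot,X)\|^2+\|Z^{\psi,0}\|^2\le\int\big(|\psi|^2+|\nabla\psi|^2\big)d\mu.
\]
We use Theorem~4 of \citet{hornik}: for any finite measure $\mu$ and any nonconstant bounded $C^1$ activation with bounded derivative, networks with one hidden layer are dense, in the norm on the right, among the $C^1$ functions for which that norm is finite. Apply this to each component of $\psi_\epsilon$. By dominated convergence, the weights can be taken rational. Since $\psi\mapsto Z^{\psi,0}$ is linear, the lemma follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gap}}\label{app:gap}

\begin{proof}
We make the sufficiency argument of \citet{fos} quantitative. Let $a'\in\mathcal A$ have state $X'$, and apply the product rule to $p\cdot(X'-X)$. The stochastic integrals have mean zero, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities. Write $H_t=H(\theta_t,p_t,Z_t)$. The two concavity assumptions give
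\begin{align*}
J(a')-J(\bar a)&\le\E\int_0^T\big[H(t,X'_t,a'_t,p_t,Z_t)-H_t-\nabla_xH_t\cdot(X'_t-X_t)\big]dt\\
&\le\E\int_0^T\Big[\nabla_aH_t\cdot(a'_t-a_t)-\frac{c_0}2|a'_t-a_t|^2\Big]dt\le\frac{\|\nabla_aH\|^2}{2c_0}.
\end{align*}
On the $i$th step,
\[
|\nabla_aH_t-\nabla_aH(\bar\theta_i,\bar\psi_i,Z_i^\psi)|\le C\big(|p_t-\bar\psi_i|+|Z_t-Z_i^\psi|_t+K\sqrt{w_i}\,\dd_t\big).
\]
By \eqref{eq:local} and \eqref{eq:weighted}, $\E[w_i\dd_t^2]\le Ch$. Squaring and integrating proves the claim.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem[Applebaum(2009)]{app} Applebaum, D. (2009). \emph{L\'evy Processes and Stochastic Calculus}, 2nd ed. Cambridge University Press.
\bibitem[Archibald et~al.(2024)]{abcs} Archibald, R., Bao, F., Cao, Y., Sun, H. (2024). Numerical analysis for convergence of a sample-wise backpropagation method for training stochastic neural networks. \emph{SIAM J. Numer. Anal.} 62.
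\bibitem[Barles et~al.(1997)]{bbp} Barles, G., Buckdahn, R., Pardoux, E. (1997). Backward stochastic differential equations and integral-partial differential equations. \emph{Stochastics Stochastics Rep.} 60.
\bibitem[Bouchard and Elie(2008)]{be} Bouchard, B., Elie, R. (2008). Discrete-time approximation of decoupled forward-backward SDE with jumps. \emph{Stochastic Process. Appl.} 118.
\bibitem[Briand et~al.(2002)]{bdm} Briand, P., Delyon, B., M\'emin, J. (2002). On the robustness of backward stochastic differential equations. \emph{Stochastic Process. Appl.} 97.
\bibitem[Catoni(2012)]{catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
\bibitem[Clark and Cameron(1980)]{cc} Clark, J.M.C., Cameron, R.J. (1980). The maximum rate of convergence of discrete approximations for stochastic differential equations. \emph{Lecture Notes in Control and Inform. Sci.} 25.
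\bibitem[Domingo-Enrich and Han(2026)]{dh} Domingo-Enrich, C., Han, J. (2026). Adjoint matching through the lens of the stochastic maximum principle in optimal control. arXiv:2604.08580.
\bibitem[Dupret and Cheridito(2026)]{dc} Dupret, J.-L., Cheridito, P. (2026). Deep Pontryagin learning for continuous-time stochastic control with jumps. arXiv:2610.26718.
\bibitem[Elworthy and Li(1994)]{el} Elworthy, K.D., Li, X.-M. (1994). Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125.
\bibitem[Feng and Garry(2026)]{fg} Feng, C., Garry, C. (2026). A posteriori error estimates for fully coupled McKean--Vlasov FBSDEs with jumps. arXiv:2611.17087.
\bibitem[Framstad et~al.(2004)]{fos} Framstad, N.C., {\O}ksendal, B., Sulem, A. (2004). Sufficient stochastic maximum principle for the optimal control of jump diffusions and applications to finance. \emph{J. Optim. Theory Appl.} 121.
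\bibitem[Fuhrman and Tessitore(2005)]{ft} Fuhrman, M., Tessitore, G. (2005). Generalized directional gradients, backward stochastic differential equations and mild solutions of semilinear parabolic equations. \emph{Appl. Math. Optim.} 51.
\bibitem[Gnoatto et~al.(2025)]{gop} Gnoatto, A., Oberpriller, K., Picarelli, A. (2025). Convergence of a deep BSDE solver with jumps. arXiv:2501.09727.
\bibitem[Gobet et~al.(2005)]{glw} Gobet, E., Lemor, J.-P., Warin, X. (2005). A regression-based Monte Carlo method to solve backward stochastic differential equations. \emph{Ann. Appl. Probab.} 15.
\bibitem[Gobet and Turkedjiev(2016)]{gt} Gobet, E., Turkedjiev, P. (2016). Approximation of backward stochastic differential equations using Malliavin weights and least-squares regression. \emph{Bernoulli} 22.
\bibitem[Hornik(1991)]{hornik} Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4, 251--257.
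\bibitem[Huh et~al.(2025)]{hjk} Huh, J., Jeon, J., Koo, H.K. (2025). Breaking the dimensional barrier: a Pontryagin-guided direct policy optimization for continuous-time multi-asset portfolio. arXiv:2504.11116.
\bibitem[Jeon et~al.(2026)]{jhkl} Jeon, J., Huh, J., Koo, H.K., Lim, B.H. (2026). Scalable Pontryagin-guided adjoint-to-control recovery for constrained dynamic portfolio choice. arXiv:2608.15667.
\bibitem[Krylov(2004)]{krylov} Krylov, N.V. (2004). Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes. \emph{Electron. J. Probab.} 9.
\bibitem[Peng(1990)]{peng} Peng, S. (1990). A general stochastic maximum principle for optimal control problems. \emph{SIAM J. Control Optim.} 28.
\bibitem[Sun(2026)]{sun} Sun, H. (2026). A sample-wise adjoint regression framework for mean-field control with connections to adjoint matching. arXiv:2604.06675.
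\bibitem[Zhang(2004)]{zhang04} Zhang, J. (2004). A numerical scheme for BSDEs. \emph{Ann. Appl. Probab.} 14.
\bibitem[Zhang(2005)]{zhang05} Zhang, J. (2005). Representation of solutions to BSDEs associated with a degenerate FSDE. \emph{Ann. Appl. Probab.} 15.
\end{thebibliography}
}
\end{document}
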